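\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{Informal Statement of #1.}\itshape}{\par\medskip}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mc N}
\newcommand{\vep}{\varepsilon}
\newcommand{\gda}{{\tt GDA}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

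\title{Gradient Descent-Ascent Needs a Timescale Separation Linear in the Dimension to Select Local Minmax Equilibria in Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fiez and Ratliff proved that a nondegenerate critical point of a zero-sum game is stable for gradient descent-ascent at all large learning rate ratios $\tau$ exactly when it is a strict local minmax equilibrium. Their threshold depends on the point and is unbounded in the worst case. We determine how large $\tau$ must be for the equivalence to hold for most of the equilibria and attractors of an $n$-dimensional game. In stationary Gaussian games its two directions have different prices. A constant ratio stabilizes all but an exponentially small fraction of the local minmax equilibria, although their condition numbers diverge. On the other hand, at any large constant ratio, all but an exponentially small fraction of the stable points are locally optimal for neither player. The fraction of stable points that are local minmax equilibria tends to one if and only if $\tau/n\to\infty$, and to zero if and only if $\tau/n\to0$. Finally, for an arbitrary smooth game with a small Gaussian perturbation, $\tau\gg n^2$ suffices in expectation, and the exponent two is optimal.
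\end{abstract}

\section{Introduction}
We consider the problem
\[\min_{x_1\in\R^{n_1}}\max_{x_2\in\R^{n_2}}f(x_1,x_2),\]
where $f$ is smooth, no convexity or concavity is assumed, and the dimension $n=n_1+n_2$ is large. The standard method for such problems, which include the training of generative adversarial networks, is gradient descent-ascent:
\begin{equation}\label{eq:gda}
x_1^+=x_1-\gamma_1D_1f(x_1,x_2),\qquad x_2^+=x_2+\tau\gamma_1D_2f(x_1,x_2).
\end{equation}
The ratio $\tau$ of the learning rates is the timescale separation.

At $\tau=1$ the method can be attracted to critical points that solve no version of the game \citep{dp,mrs}. \citet{jin} showed that this defect disappears as $\tau\to\infty$. \citet{fr} then constructed, for each nondegenerate critical point, a finite threshold beyond which the point is stable if it is a strict local minmax equilibrium and unstable otherwise. This is the main theoretical reason to expect that a faster maximizer makes \eqref{eq:gda} find meaningful solutions.

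A run of the algorithm, however, uses a single ratio, and a high-dimensional game can have exponentially many critical points, each with its own threshold. No ratio works for all games \citep{jin}. Merely stabilizing an equilibrium can require a ratio as large as the condition number of the maximizer's problem \citep{li}. Meanwhile, the ratios in the image experiments of \citet{fr} are at most $8$. These facts leave a basic question open. \emph{How much timescale separation does a typical high-dimensional game need before its attractors and its local minmax equilibria are the same?}

We answer this question in two standard senses of the word typical: for Gaussian random landscapes, and for arbitrary games after a small random perturbation.

\subsection{Contributions}
The first two results concern a stationary Gaussian cost whose law is invariant under rotations of each player's strategy. The players have proportional dimensions. Fractions of critical points are almost sure limits over large balls, so they describe a single sample of the game.

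\begin{informal}{Theorem~\ref{thm:stable}}
There is a ratio $\tau_0$, independent of the dimension, such that all but an exponentially small fraction of the local minmax equilibria are stable for every $\tau\ge\tau_0$. Almost none of them are Nash equilibria, and their condition numbers are typically at least of order $n$.
\end{informal}
The condition number bound of \citet{li}, which is tight in the worst case, therefore overestimates the typical threshold by an unbounded factor. Our main result shows that the opposite direction is far more expensive.

\begin{informal}{Theorem~\ref{thm:main}}
For $\tau\ge\tau_0$, the fraction of stable critical points that are local minmax equilibria is at most about $e^{-cn/\tau}$. It tends to one if and only if $\tau/n\to\infty$, and to zero if and only if $\tau/n\to0$. In the second case, neither player is at a local optimum at a typical stable point.
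\end{informal}
Spurious attractors are thus the rule at every large fixed ratio, and removing them requires a ratio that grows with the number of parameters. The last result shows that polynomial growth is enough for every smoothed game.

\begin{informal}{Theorem~\ref{thm:smooth}}
Add a small Gaussian field to any game with bounded Hessian. For $\tau\ge n^2$, the expected number of critical points at which stability and local minmax optimality disagree is $O(n/\sqrt\tau)$ times the expected number of equilibria, up to an exponentially small term. The scale $n^2$ cannot be improved.
\end{informal}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the equilibrium notions, the dynamics and the random model. Section~\ref{sec:main} treats the continuous time system in random games, and Section~\ref{sec:discrete} transfers the results to discrete time. Section~\ref{sec:smooth} treats perturbations of arbitrary games. Related work and open questions are discussed in Sections~\ref{sec:related} and~\ref{sec:discussion}. Complete proofs are in the appendices.

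\section{Preliminaries}\label{sec:prelim}
Throughout, $n_i=\rho_in$ for fixed positive $\rho_1,\rho_2$, and $n$ is sufficiently large. The letters $c$ and $K$ denote small and large positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$ or $\tau$. Eigenvalues of symmetric matrices are listed in increasing order.

\subsection{Game Theoretic Preliminaries}
Write the Hessian of $f$ at a critical point as
\[H=\bmat{A&B\\B^\top&-C},\qquad A=D_1^2f,\quad B=D_{12}f,\quad C=-D_2^2f.\]

\begin{definition}[\citealp{fcr,jin}]
A critical point is a \emph{differential Stackelberg equilibrium} (DSE), or strict local minmax equilibrium, if $C\succ0$ and $A+BC^{-1}B^\top\succ0$.
\end{definition}

Call $H$ \emph{proper} if it has $n_2$ negative and $n_1$ positive eigenvalues, and for real $t$ put
\[\mc P_t=\{H:\ H\text{ is proper and }\lmin(C)>-t\}.\]
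By additivity of inertia over Schur complements, $\mc P_0$ is exactly the set of Hessians of DSE. If $\lmin(A)<0$, the minimizer is not at a local optimum, so the point is neither a local Nash nor a local maxmin equilibrium. If $\lmin(C)<0$, it is not a local minmax equilibrium.

\subsection{Gradient-Based Learning}
We refer to \eqref{eq:gda} as $\tau$-\gda. Its continuous time limit has linearization $\dot x=-J_\tau x$ at a critical point, where
\[J_\tau=\bmat{A&B\\-\tau B^\top&\tau C}.\]
The point is \emph{$\tau$-stable} if every eigenvalue of $J_\tau$ has positive real part. Let $\mc S_\tau$ be the set of Hessians with this property. A stable point that is not a DSE is \emph{spurious}.

\subsection{Random Games Primer}
Let $\nu$ be a finite measure with compact support in $[0,\infty)^2\setminus\{0\}$. Let $V$ be the smooth centered Gaussian field on $\R^n$ with
\begin{equation}\label{eq:cov}
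\E\,V(x)V(x')=n\int\exp\Big(-\frac{\xi_1|x_1-x_1'|^2+\xi_2|x_2-x_2'|^2}{2n}\Big)\,\nu(d\xi).
\end{equation}
The factors of $n$ only fix units. Put $\sigma_{ij}=\int\xi_i\xi_j\,d\nu$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$0<\sigma_{12}^2<\sigma_{11}\sigma_{22}$.
\end{assumption}
This excludes only two cases: the players do not interact, or $\nu$ lies on a ray, so that $V$ is fully isotropic after a rescaling. An example is the sum $V_0(x_1,x_2)+V_1(x_1)+V_2(x_2)$ of three independent fields with squared exponential kernels.

Let $f=f_0+V$ with $f_0\in C^3$ deterministic. The gradient $DV(x)$ has a Gaussian density $p\le K^n$ and is independent of the Hessian $D^2V(x)$. For Borel sets $\Omega$ and $\mc E$, the Kac--Rice formula \citep[Chapter~6]{aw} gives
\begin{equation}\label{eq:kr}
\E\,\#\{x\in\Omega:Df(x)=0,\ D^2f(x)\in\mc E\}=\int_\Omega p(-Df_0(x))\,\N_{D^2f_0(x)}(\mc E)\,dx,
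\end{equation}
where
\[\N_{H_0}(\mc E)=\E\big[\,|\det H|\,\mathbf 1_{\mc E}(H)\big],\qquad H=H_0+D^2V(0).\]
We call $\N_{H_0}(\mc E)$ the \emph{weight} of $\mc E$ and drop the subscript. By \eqref{eq:kr}, almost surely $C$ and $H$ are invertible at every critical point. Hence every local minmax equilibrium is a DSE.

When $f_0=0$, the field is ergodic under translations, because its spectral measure has no atoms (see \citealp{ns}). Consider the critical points in a large ball whose Hessians lie in $\mc E'$. By the ergodic theorem, the proportion of them with Hessian in $\mc E$ tends almost surely to $\N(\mc E\cap\mc E')/\N(\mc E')$ as the radius grows. This limit is what we mean by a \emph{fraction} of critical points.

\section{Stability of Continuous Time GDA in Random Games}\label{sec:main}
In this section $f=V$, and constants depend only on $\nu,\rho_1,\rho_2$.

\subsection{Preliminary Observations}
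Large thresholds come from directions in which the maximizer's curvature is nearly zero.

\begin{example}\label{ex}
Let $f=\frac a2x_1^2+x_1x_2+\frac t2x_2^2$ with $at<1$. Then $\det J_\tau>0$ and $\tr J_\tau=a-\tau t$, while the origin is a DSE exactly when $t<0$. If $a<0$, the equilibria with $a/\tau<t<0$ are unstable. If $a>0$, every equilibrium is stable, and so are the non-equilibria with $0<t<a/\tau$.
\end{example}

The main theorems rest on three facts that connect this example to high dimension. First, the maximizer's Hessian at a typical equilibrium is nearly singular. Second, its nearly flat directions behave as in Example~\ref{ex} with $a>0$, although $A$ is indefinite. Third, relaxing the constraint $C\succ0$ to $C\succ-tI$ multiplies the number of proper critical points by $e^{\Theta(nt)}$. Taking $t$ of order $1/\tau$ suggests the scale $\tau\asymp n$.

\subsection{A Constant Ratio Stabilizes the Equilibria}
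\begin{theorem}\label{thm:stable}
There are $\tau_0,c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] All but a fraction $e^{-cn}$ of the DSE are $\tau$-stable for every $\tau\ge\tau_0$ and have $\lmin(A)<0$ and $\|C\|\ge c$.
\item[(b)] For $0\le s\le cn$, the fraction of DSE with $\lmin(C)>s/n$ is at most $e^{-cs}+e^{-cn}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The Hessian is a block Gaussian matrix plus one random scalar shift for each player. Among DSE, the weight increases when either shift decreases. It therefore concentrates where the spectrum of $C$ touches zero. A flat direction of the maximizer oscillates against a direction of the minimizer at a frequency of order $\sqrt\tau$. The damping of this oscillation is approximately the average eigenvalue of $A+BC^{-1}B^\top$ with the flat directions removed. The Dyson equation shows that this average is positive. See Appendices~\ref{app:typical} and~\ref{app:stable}.
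\end{proof}

\subsection{Necessary and Sufficient Ratio for Excluding Spurious Points}
Let $\pi_n(\tau)$ be the fraction of $\tau$-stable critical points that are DSE.

\begin{theorem}\label{thm:main}
There are $\tau_0,c,K>0$ such that, for large $n$ and all $\tau\ge\tau_0$,
\begin{equation}\label{eq:upper}
\pi_n(\tau)\le(1+e^{-cn})\,e^{-cn/\tau}
\end{equation}
and
\begin{equation}\label{eq:lower}
\pi_n(\tau)\ge\begin{cases}\exp\big(-K\frac n\tau\log^2(2+\frac n\tau)\big),&\tau\le n,\\[3pt]
1-K\sqrt{n/\tau}\,\log(2\tau/n)-e^{-cn},&\tau\ge n.\end{cases}
\end{equation}
In particular, for any sequence $\tau_n\ge\tau_0$,
\[\pi_n(\tau_n)\to1\iff\tau_n/n\to\infty,\qquad\pi_n(\tau_n)\to0\iff\tau_n/n\to0.\]
Moreover, a fraction at least $1-\pi_n(\tau)-e^{-cn}$ of the $\tau$-stable points have both $\lmin(A)<0$ and $\lmin(C)<0$.
\end{theorem}
\begin{proof}[Proof Sketch]
Subtracting a small multiple of $I/\tau$ from $C$ preserves the stability of a typical DSE and multiplies its weight by $e^{cn/\tau}$. This gives \eqref{eq:upper}.

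The converse is harder. Stability alone gives only $\lmin(C)\ge-K/\sqrt\tau$, which leads to the scale $n^2$. The reason is that flat directions with different frequencies can damp one another. We show that their frequencies are nearly equal, even though we are conditioning on an exponentially rare event. Three changes of variables on the space of Hessians map the exceptional matrices to much heavier ones. A subharmonicity argument then produces an unstable eigenvalue of the non-normal matrix $J_\tau$. See Appendix~\ref{app:main}.
\end{proof}

\section{Convergence of Discrete Time GDA in Random Games}\label{sec:discrete}
The results persist with learning rates that do not shrink with the dimension.

\begin{corollary}\label{cor}
There is $c>0$ such that, for $0<\gamma_1\le c/\tau$, Theorems~\ref{thm:stable} and~\ref{thm:main} remain true when stability means that $I-\gamma_1J_\tau$ has spectral radius less than one. Theorem~\ref{thm:stable} and \eqref{eq:upper} also hold for the extragradient method, whose linearization is $I-\gamma_1J_\tau+\gamma_1^2J_\tau^2$.
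\end{corollary}
\begin{proof}
Every matrix shown to be stable in the two proofs is covered by Lemma~\ref{lem:stab}. Each eigenvalue $\lambda$ of its $J_\tau$ either lies in $(0,K\tau]$, or satisfies $\Re\lambda\ge c$ and $|\lambda|^2\le K\tau$. In both cases $|1-\gamma_1\lambda|<1$ and $|1-\gamma_1\lambda+\gamma_1^2\lambda^2|<1$ when $\tau\gamma_1$ is small. Conversely, stability for discrete time $\tau$-\gda{} implies $H\in\mc S_\tau$, so all upper bounds on the weight of stable matrices carry over.
\end{proof}
At each of these stable points, spurious or not, the iterates converge linearly from a neighborhood.

\section{Smoothed Analysis of Arbitrary Games}\label{sec:smooth}
Now let $f=f_0+V$. Multiplying $\nu$ by a small constant makes the perturbation as small as desired. Call a critical point \emph{$\tau$-misclassified} if, for some $\tau'\ge\tau$, it is $\tau'$-stable but not a DSE, or a DSE but not $\tau'$-stable.

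\begin{theorem}\label{thm:smooth}
Let $N_{\rm DSE}$ and $N_{\rm mis}(\tau)$ count the DSE and the $\tau$-misclassified points in a bounded Borel set $\Omega$.
\begin{enumerate}
\item[(a)] For all $L,b>0$ there is $K$ such that, for large $n$, every $f_0\in C^3$ with $\|D^2f_0\|\le L$, every $\Omega$ and every $\tau\ge n^2$,
\[\E N_{\rm mis}(\tau)\le\frac{Kn}{\sqrt\tau}\,\E N_{\rm DSE}+e^{-bn}\vol(\Omega).\]
\item[(b)] There are $b_0,c,\tau_1>0$ and quadratic games $f_0$ with uniformly bounded Hessians for which the following holds. In the ball $\Omega$ of radius $\sqrt n$ we have $\E N_{\rm DSE}\ge e^{-b_0n}\vol(\Omega)$, and for $\tau_1\le\tau\le cn^2$ the expected number of spurious $\tau$-stable points is at least $c\,\E N_{\rm DSE}$.
\end{enumerate}
\end{theorem}
A ball of radius $O(\sqrt n)$ has volume $e^{O(n)}$, so the last term in (a) is exponentially small there once $b$ is large. The ratio in (a) does not depend on the number or the conditioning of the critical points of $f_0$.

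\begin{proof}[Proof Sketch]
A misclassified point is proper and has $|\lmin(C)|\le K/\sqrt\tau$. Shifting both players' Hessians in a suitable proportion preserves properness and bounds the relative weight of this layer by $Kn/\sqrt\tau$. For (b) we force two flat directions with different frequencies. See Appendix~\ref{app:smooth}.
\end{proof}

\section{Related Work}\label{sec:related}
\subsection{Machine Learning and Learning in Games}
\paragraph{Gradient Descent-Ascent.} The closest works are those of \citet{jin}, \citet{fr} and \citet{li}, which concern a fixed critical point or the worst case. The last of these identifies the condition number as the worst case threshold and points out its distance from practice. \citet{chae} analyze a fixed point with singular $C$ as $\tau\to\infty$. They find the eigenvalues of order $\sqrt\tau$ and relate their stability to a Schur complement. Our Lemma~\ref{lem:stab} uses this mechanism, in a form that is uniform in the dimension and needs no spectral gap. \citet{wc} showed that, for convex-concave games with a dominant random interaction, the local rate depends on average curvature.

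\paragraph{Other Learning Dynamics.} \citet{chen} and \citet{hu} design methods that converge to local minmax points by adding explicit tests of optimality. Our results concern the unmodified update.

\subsection{Historical Perspective: Random Landscapes}
Counting critical points through random determinants goes back to \citet{fyo} and \citet{abc}. \citet{bd} observed that typical local minima of Gaussian landscapes are marginal. The large deviation argument in Appendix~\ref{app:typical} follows the approach of \citet{bbm}. \citet{bfk} count stable equilibria of isotropic non-gradient fields. \citet{bask} count critical points of a spin glass model of adversarial networks by the indices of the players' own Hessians. These works do not compare the attractors of two-timescale dynamics with minmax equilibria. That comparison also needs more than exponential growth rates, which cannot distinguish among ratios $\tau\to\infty$. The perturbation model of Section~\ref{sec:smooth} follows the idea of \citet{st}.

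\section{Discussion}\label{sec:discussion}
Timescale separation has two tasks: stabilizing the equilibria and destabilizing everything else. In Gaussian games a constant ratio accomplishes the first. The second needs a ratio of order $n$, and in smoothed arbitrary games the two together need at most order $n^2$. Convergence at a moderate ratio should therefore not be taken, by itself, as evidence of local minmax optimality.

Several questions remain. We count attractors and do not weight them by their basins, so the results do not give the law of the limit from a random start. We do not treat $\tau<\tau_0$ or the fully isotropic fields excluded by Assumption~\ref{ass}. The exponents in \eqref{eq:upper} and \eqref{eq:lower} differ by a logarithmic factor, although the location of the transition is exact. Finally, it is open which of the scales $n$ and $n^2$, if either, describes games between neural networks.

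\appendix
\section{Helper Lemmas and Additional Preliminaries}
Let $P_1=\diag(I_{n_1},0)$ and $P_2=I-P_1$. Vectors are split as $(u,v)$ between the players, and scalars stand for multiples of the identity. Put
\[a_i=\sqrt{\sigma_{ii}\rho_i},\qquad\beta=\sqrt{\sigma_{12}\rho_1},\qquad\Gamma=\bmat{\sigma_{11}&-\sigma_{12}\\-\sigma_{12}&\sigma_{22}}.\]
By Assumption~\ref{ass}, $\Gamma\succ0$ and all entries of $\Gamma^{-1}$ are positive.

\subsection{The law of the Hessian}
With $\Xi=\xi_1P_1+\xi_2P_2$, differentiating \eqref{eq:cov} gives
\[\E[\partial_{ij}V\,\partial_{kl}V]=\frac1n\int(\Xi_{ij}\Xi_{kl}+\Xi_{ik}\Xi_{jl}+\Xi_{il}\Xi_{jk})\,d\nu.\]
Thus $D^2V(0)$ has the law of $\tilde W+\tilde m_1P_1-\tilde m_2P_2$. Here $\tilde m\sim N(0,\Gamma/n)$ is independent of the symmetric matrix $\tilde W$, whose entries are independent centered Gaussians. Their variance in block $(i,j)$ is $\sigma_{ij}/n$, doubled on the diagonal. Moving the traces of the diagonal blocks into the shifts gives
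\[D^2V(0)=H(m):=W+m_1P_1-m_2P_2,\qquad\tr W_{11}=\tr W_{22}=0,\]
where $m\sim N(0,\Gamma_n/n)$ is independent of $W$ and $\Gamma_n=\Gamma+O(1/n)$. The matrix determines $W$ and $m$, and its density is proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\frac{n\|W_{11}\|_F^2}{4\sigma_{11}}-\frac{n\|W_{12}\|_F^2}{2\sigma_{12}}-\frac{n\|W_{22}\|_F^2}{4\sigma_{22}}-\frac n2m^\top\Gamma_n^{-1}m\Big).
\end{equation}
The spectrum of $W_{ii}$ converges to the semicircle law on $[-2a_i,2a_i]$, and its extreme eigenvalues converge to the endpoints.

\begin{fact}[{\citealp[Theorem~2.1 and Corollary~2.3]{eks}}]\label{fact}
Fix $m\in\R^2$. For $\Im z>0$ the system
\begin{equation}\label{eq:dyson}
1/G_1=m_1-z-\sum_j\sigma_{1j}\rho_jG_j,\qquad1/G_2=-m_2-z-\sum_j\sigma_{2j}\rho_jG_j
\end{equation}
has a unique solution with $\Im G_i>0$. The function $\rho_1G_1+\rho_2G_2$ is the Stieltjes transform of a compactly supported probability measure $\mu_m$. For $z\notin\supp\mu_m$, we have $n_i^{-1}\tr P_i(H(m)-z)^{-1}\to G_i(z)$ in probability. With probability tending to one, the spectrum of $H(m)$ lies in any given neighborhood of $\supp\mu_m$.
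\end{fact}
The cited results give \eqref{eq:dyson} exactly for independent entries with undoubled diagonal variances. That matrix can be coupled with $W$ so that they differ by $o(1)$ in norm.

Taking imaginary parts in \eqref{eq:dyson} gives $|G_i|\le1/a_i$. So the measures $\mu_m$ have uniformly bounded densities. They are weakly continuous in $m$ by Weyl's inequality. Hence
\[\Sigma(m)=\int\log|\lambda|\,\mu_m(d\lambda)-\tfrac12m^\top\Gamma^{-1}m\]
is continuous.

Call an event \emph{likely} if it fails with probability at most $e^{-cn}$. We use two forms of Gaussian concentration. A function of $W$ that is Lipschitz in operator norm is likely to be within any fixed distance of its median. For Lipschitz $\phi$, the statistic $n^{-1}\tr P_i\phi(H(m))$ deviates from its median by a fixed amount with probability at most $e^{-cn^2}$. For these facts, the Hanson--Wright inequality and nets of spheres, see \citet{ver}.

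\subsection{Stability and inertia}
An eigenpair $\lambda,(u,v)$ of $J_\tau$ satisfies
\begin{equation}\label{eq:eig}
Au+Bv=\lambda u,\qquad Cv-B^\top u=\lambda v/\tau,\qquad u^*Au+v^*Cv=\lambda|u|^2+\bar\lambda|v|^2/\tau.
\end{equation}
The third equation follows from the first two. It shows that $|v|^2=\tau|u|^2$ if $\lambda$ is not real. For real $s$, the matrix $J_\tau+s$ has the same kernel as $H_s=H+s(P_1-P_2/\tau)$, and $H_s$ is proper for large $s$.

\begin{lemma}\label{lem:offend}
If $H$ is proper and not in $\mc S_\tau$, then $J_\tau$ has an eigenpair with $\Re\lambda\le0$, $|v|^2=\tau$ and $|u|\le1$. For this pair, $(1+|u|^2)\Re\lambda=u^*Au+v^*Cv$.
\end{lemma}
\begin{proof}
A nonreal eigenvalue with $\Re\lambda\le0$ gives such a pair. Otherwise $H_s$ is singular for a finite, nonempty set of $s>0$. Suppose every nonzero kernel vector had $|u|^2>|v|^2/\tau$. By first order perturbation theory, the number of negative eigenvalues of $H_s$ would drop at each such $s$. But this number is $n_2$ both at $s=0$ and for large $s$.
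\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $\|H\|\le R$ and $\tau\ge1$. If $H\in\mc P_{-R/\tau}$, then $H\in\mc S_\tau$. If $H\in\mc S_\tau$, then $H\in\mc P_{3R/\sqrt\tau}$.
\end{lemma}
\begin{proof}
The first claim is due to \citet{li}. It follows from Lemma~\ref{lem:offend}, since $u^*Au+v^*Cv>-R+R$. For the second, $H_s$ is invertible for all $s\ge0$, and hence proper. Take $s=R+R\sqrt\tau$. Then $A+s\succeq R\sqrt\tau$, so properness gives $C+s/\tau+B^\top(A+s)^{-1}B\succ0$. Thus $C\succ-3R/\sqrt\tau$.
\end{proof}

\subsection{Regular matrices}
For $0<\delta\le R$, call $H$ \emph{$(R,\delta)$-regular} if $\|H\|\le R$ and $|Hz|\ge\delta|z|$ whenever $z$ is in the range of $P_1$ or of $P_2$. Put $g=\delta^2/(4R)$. A perturbation of norm at most $\delta/2$ leaves $H$ $(2R,\delta/2)$-regular.

\begin{lemma}\label{lem:reg}
Let $H$ be $(R,\delta)$-regular.
\begin{enumerate}
\item[(a)] A unit eigenvector $(u,v)$ of $H$ with eigenvalue in $[-\delta/2,\delta/2]$ has $|u|\ge\delta/(4R)$.
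\item[(b)] If $C\succeq-g$, then $\lambda_{n_2}(H)\le-g$. If $A\succeq-g$, then $\lambda_{n_2+1}(H)\ge g$.
\item[(c)] If $H\in\mc P_g$ and $H\preceq H'\preceq H+s$ with $s\le g/2$, then $H'$ is proper and $|\det H'|\ge e^{-2ns/g}|\det H|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\delta(1-|u|)\le|H(0,v)|\le\delta/2+R|u|$.

(b) Since $-g\preceq C\preceq R$, we have $C\succeq C^2/R-2g$. On the $n_2$-dimensional space of vectors $z=(-Bv/R,v)$,
\[z^\top Hz\le-|Bv|^2/R-v^\top Cv\le-(\delta^2/R-2g)|v|^2\le-g|z|^2.\]
The second statement is symmetric.

(c) Positive eigenvalues do not decrease. By (b), each negative eigenvalue keeps at least the fraction $1-s/g$ of its modulus.
\end{proof}

\begin{lemma}\label{lem:likely}
For all $L,b$ there are $R,\delta$ such that, whenever $\|H_0\|\le L$, the matrices that are not $(R,\delta)$-regular have $\N_{H_0}$-weight at most $e^{-bn}$. Also, $H_0+W$ is likely to be $(R,\delta)$-regular.
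\end{lemma}
\begin{proof}
Let $H$ be $H_0+D^2V(0)$ or $H_0+W$. We have $\Pr(\|H\|>r)\le e^{-cnr^2}$ for $r\ge K$, and $|\det H|\le\|H\|^n$. This handles $\|H\|>R$ for large $R$. For a unit vector $z$ in the range of $P_i$, the Gaussian vector $Hz$ has covariance at least $c/n$. So $\Pr(|Hz|\le2\delta)\le(K\delta)^n$. A $\delta/R$-net of these vectors has at most $(3R/\delta)^{n_i}$ points. Since $n-n_i\ge cn$, a union bound with small $\delta$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\mc R$ be the set of $(R,\delta)$-regular matrices and let $\|H_0\|\le L$. There are $t_0,K>0$, uniform in $H_0$, such that
\[\N(\mc P_t\cap\mc R)\le e^{Kn(t-t')}\N(\mc P_{t'})\qquad\text{for }-t_0\le t'\le t\le t_0.\]
\end{lemma}
\begin{proof}
Take $H\in\mc P_t\cap\mc R$ and follow $H+s(\Lambda P_1-P_2)$ for $0\le s\le t-t'$, where $\Lambda=(16R/\delta)^2$. For small $t_0$, the path is $(2R,\delta/2)$-regular and its lowest $n_2$ eigenvalues stay below $-g/2$. An eigenvalue in $[0,\delta/4]$ has derivative $\Lambda|u|^2-|v|^2\ge0$ by Lemma~\ref{lem:reg}(a). So the path stays proper and ends in $\mc P_{t'}$. Along it, the derivative of $\log|\det|$ is at least $-Kn$. Only $m$ changes in \eqref{eq:density}, so the same bound holds for the log density. The map to the endpoint is a translation, which gives the claim.
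\end{proof}

\section{The Hessian of a Typical Equilibrium}\label{app:typical}
In Appendices~\ref{app:typical}--\ref{app:main} we take $H_0=0$ and write $Z=\N(\mc P_0)$. Define
\[\mc F=\{m:\ m_2\ge2a_2,\ \mu_m((-\infty,0))\le\rho_2\}.\]
This set is closed. It is preserved by increasing $m_1$ and by decreasing $m_2$ toward $2a_2$, since both operations increase $H(m)$.

Call $m$ \emph{gapped} if for some $\vep>0$, with probability tending to one, $H(m)\in\mc P_{-\vep}$ and $H(m)$ has no eigenvalue in $[-\vep,\vep]$. The gapped points form an open set.

\begin{lemma}\label{lem:gapped}
For each bounded subset of $\mc F$ there is $c>0$ with the following property. If $m$ is in the subset, $0<r\le c$ and $0<r'\le cr$, then $m'=m+(r,r')$ is gapped. With probability tending to one, $H(m')$ has no eigenvalue in $[-cr,cr]$.
\end{lemma}
\begin{proof}
All statements about matrices in this proof hold with probability tending to one. The matrices near $H(m)$ are regular with uniform constants, and $H(m)$ has at most $n_2+o(n)$ negative eigenvalues. By Lemma~\ref{lem:reg}(a), adding $rP_1$ raises every nonnegative eigenvalue to at least $4cr$. Subtracting $r'P_2$ lowers it by at most $cr$. Hence $\mu_{m'+(s,0)}$ gives mass at most $\rho_2$ to $(-\infty,3cr)$ for each $s\ge0$. It gives mass at least $\rho_2$ to $(-\infty,-r']$, because $C\succeq r'-o(1)$. So its support avoids $(-r',3cr)$.

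Choose $s_0$ so large that $A+s_0\succ0$, which makes $H(m')+s_0P_1$ proper. Apply Fact~\ref{fact} on a fine finite grid of $[0,s_0]$. By Weyl's inequality, $H(m')+sP_1$ is invertible on the whole interval, so $H(m')$ is proper. Its positive eigenvalues exceed $2cr$ by Fact~\ref{fact}. Its negative ones are at most $-g$ by Lemma~\ref{lem:reg}(b).
\end{proof}

\begin{lemma}\label{lem:max}
At a gapped point put $q=(\rho_1G_1(0),-\rho_2G_2(0))$. There is a constant $\kappa>0$ such that $\Gamma^{-1}m-q\ge\kappa$ in both coordinates at every gapped point. The function $\Sigma$ has a unique maximizer $m^*$ on $\mc F$, and
\begin{equation}\label{eq:mstar}
m_2^*=2a_2,\qquad2a_1-\sigma_{12}\rho_2/a_2\le m_1^*<2a_1.
\end{equation}
\end{lemma}
\begin{proof}
At a gapped point, \eqref{eq:dyson} holds at $z=0$ with real $G_i$. With $h_i=\rho_i/q_i$, it reads $m=h+\Gamma q$, that is,
\[m_1=h_1+a_1^2/h_1-\sigma_{12}\rho_2/h_2,\qquad m_2=h_2+a_2^2/h_2-\sigma_{12}\rho_1/h_1.\]
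The first diagonal block of $H^{-1}$ is $(A+BC^{-1}B^\top)^{-1}\succ0$, so $h_1>0$. Since $m_2>0$, the second equation gives $h_2>0$. Hence $h_i\ge a_i$. It follows that $\Gamma^{-1}m-q=\Gamma^{-1}h\ge\kappa$, and that $m_1\ge2a_1-\sigma_{12}\rho_2/a_2$. By Lemma~\ref{lem:gapped}, the last inequality extends to $\mc F$.

Near a gapped point, $n^{-1}\log|\det H(m)|$ has bounded second derivatives and its gradient tends to $q$. Thus $\nabla\Sigma=q-\Gamma^{-1}m\le-\kappa$ there.

Lemma~\ref{lem:reg}(b), applied to $H(2a_1,2a_2)$, shows that $(2a_1-g,2a_2)\in\mc F$ for some $g>0$. Let $m^*$ be the leftmost point of $\mc F$ on the line $m_2=2a_2$. It satisfies \eqref{eq:mstar}. Any $m\in\mc F$ is joined to $m^*$ inside $\mc F$ by first decreasing $m_2$ and then decreasing $m_1$. Arbitrarily small translates of this path consist of gapped points. By continuity, $\Sigma(m^*)\ge\Sigma(m)+\kappa|m-m^*|$.
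\end{proof}

\begin{lemma}\label{lem:conc}
Let $\mc W$ be a likely event for $W$, let $\eta>0$, and put $\mc T=\{W\in\mc W,\ |m-m^*|\le\eta\}$. There are $t_0,\tau_0,c>0$ such that
\[\N(\mc P_{t_0}\setminus\mc T)\le e^{-cn}Z,\qquad\N(\mc S_\tau\setminus\mc T)\le e^{-cn}Z\quad\text{for }\tau\ge\tau_0.\]
\end{lemma}
\begin{proof}
Integrating over a small ball of shifts around a gapped point $m'$ gives $\liminf n^{-1}\log Z\ge\Sigma(m')$. Letting $m'\to m^*$, we get $Z\ge e^{n\Sigma(m^*)-o(n)}$. By Lemma~\ref{lem:likely} we may therefore restrict to $\|H\|\le R$. Then $m$ lies in a compact set, and events of probability $e^{-cn^2}$ have negligible weight.

Fix $m^0$ and $\vep>0$. Apply concentration to the Lipschitz function $\log\max(|\lambda|,\iota)$ with small $\iota$. Outside an event of probability $e^{-cn^2}$, we get
\[n^{-1}\log|\det H(m)|\le\int\log|\lambda|\,d\mu_{m^0}+\vep\]
for all $m$ in a small ball around $m^0$. Up to a negligible term, the ball has weight at most $e^{n(\Sigma(m^0)+2\vep)}$. By independence, the part with $W\notin\mc W$ gains the further factor $\Pr(W\notin\mc W)$. There are three cases.
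\begin{itemize}
\item If $m^0=m^*$, take $\vep$ small and the radius below $\eta$. The part of the ball outside $\mc T$ has weight at most $e^{-cn}Z$.
\item If $m^0\in\mc F\setminus\{m^*\}$, the whole ball has weight at most $e^{-cn}Z$ for small $\vep$, by Lemma~\ref{lem:max}.
\item If $m^0\notin\mc F$, then either the limiting spectrum of $C$ has negative mass, or $\mu_{m^0}$ has negative mass above $\rho_2$. For a small ball and small $t_0$, concentration shows that $H(m)\notin\mc P_{t_0}$ throughout the ball, outside an event of probability $e^{-cn^2}$.
\end{itemize}
A finite subcover proves the first bound. The second follows from Lemma~\ref{lem:sandwich}.
\end{proof}

\begin{lemma}\label{lem:typ}
There are a likely event $\mc W$ and $\eta,\delta,R>0$ with $\eta<g$ such that every $H=H(m)$ with $W\in\mc W$ and $|m-m^*|\le2\eta$ has the following properties.
\begin{enumerate}
\item[(T1)] $H$ is $(R,\delta)$-regular, $C\succeq-g$, $\|C\|\ge a_2$ and $\lmin(A)<0$.
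\item[(T2)] There is a $C$-invariant subspace $E$ such that $|Bv|\ge\delta|v|$ on $E$ and $C\succeq\delta$ on $E^\perp$. With $\perp$ denoting restriction to $E^\perp$, the matrix $S=A+B_\perp C_\perp^{-1}B_\perp^\top$ satisfies $u^\top Su\ge a_1|u|^2$ for $u\in BE$.
\item[(T3)] If $H$ is proper, then $n^{-1}\tr(P_2H^{-1})+(\Gamma_n^{-1}m)_2\ge\kappa/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose $\eta$ last. Property (T1) follows from Lemma~\ref{lem:likely}, \eqref{eq:mstar} and the concentration of the extreme eigenvalues of $W_{ii}$.

\emph{(T2).} Let $C_*=2a_2-W_{22}$. Let $E$ be the span of its eigenvectors with eigenvalue below a small fixed $\vep$. In this step, $K$ and the $O(\cdot)$ constants do not depend on $\vep$. The semicircle law on $[0,4a_2]$ has density $O(\sqrt\lambda)$, and the integral of $1/\lambda$ against it is $1/a_2$. So it is likely that
\[\dim E\le K\vep^{3/2}n,\qquad n_2^{-1}\tr C_{*\perp}^{-1}=1/a_2+O(\sqrt\vep).\]
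In an eigenbasis of $C_*$, the columns of $B$ are independent $N(0,\sigma_{12}I/n)$ vectors. It is likely that all of them have squared length $\beta^2+O(\sqrt\vep)$. Therefore $S_*=W_{11}+B_\perp C_{*\perp}^{-1}B_\perp^\top$ is likely to satisfy
\[n_1^{-1}\tr S_*=\sigma_{12}\rho_2/a_2+O(\sqrt\vep),\qquad\|S_*\|\le K/\vep,\qquad\|S_*\|_F^2\le Kn/\vep.\]
Given $W_{22}$, the restriction of $B$ to $E$ is independent of $S_*$. Apply the Hanson--Wright inequality on a $1/4$-net of the unit sphere of $E$, with failure probability $e^{-K\vep^{3/2}n}$ for each point. It is then likely that all unit $v\in E$ satisfy
\[(Bv)^\top S_*(Bv)=\beta^2n_1^{-1}\tr S_*+O(\vep^{1/4}),\qquad|Bv|^2=\beta^2+O(\vep^{1/4}).\]
For $\eta\le\vep/4$ we have $\|S-S_*-m_1^*\|\le K\eta/\vep^2$. By \eqref{eq:mstar}, $m_1^*+\sigma_{12}\rho_2/a_2\ge2a_1$. Taking $\vep$ small, $\delta\le\vep/2$ and $\eta$ small proves (T2).

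\emph{(T3).} Let $m'=m^*+(r,r')$ as in Lemma~\ref{lem:gapped}. Take $r<g$ small, and then take $r'$ and $\eta$ much smaller than $r^2$. By concentration, it is likely that $\|H(m')^{-1}\|\le K/r$ and
\[n^{-1}\tr(P_2H(m')^{-1})\ge-q_2(m')-\kappa/4.\]
If $H$ is proper, then $H+sP_1$ is invertible for $0\le s\le r$ by Lemma~\ref{lem:reg}(b). Its inverse decreases in $s$. Hence
\[H^{-1}\succeq(H+rP_1)^{-1}=H(m')^{-1}+O((\eta+r')/r^2).\]
Now use $(\Gamma^{-1}m')_2-q_2(m')\ge\kappa$.
\end{proof}

From now on $\mc T$ is the set in Lemma~\ref{lem:conc} for this $\mc W$ and $\eta$. Let $\mc E\subset\mc T$ consist of proper matrices, and let $0\le s\le\eta$. Adding $sP_2$ replaces $C$ by $C-s$, and it preserves properness by Lemma~\ref{lem:reg}(b). Along this path, the logarithmic derivative of $|\det H|$ times the density \eqref{eq:density} is $n$ times the expression in (T3). Therefore
\begin{equation}\label{eq:gain}
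\N(\mc E+sP_2)\ge e^{\kappa ns/2}\N(\mc E).
\end{equation}
In the other direction, Lemmas~\ref{lem:shift} and~\ref{lem:conc} give
\begin{equation}\label{eq:loss}
\N(\mc P_t\cap\mc T)\le e^{Knt}Z,\qquad\N(\mc P_t)\le2e^{Knt}Z\qquad(0\le t\le t_0).
\end{equation}

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
\begin{lemma}\label{lem:stab}
There is $\tau_0$ with the following property. Let $\tau\ge\tau_0$, and let $H$ be proper with $\|H\|\le R$, property (T2), and $C\succeq-a_1/(4\tau)$. Then $H\in\mc S_\tau$. Every nonreal eigenvalue of $J_\tau$ has $\Re\lambda\ge a_1/4$ and $|\lambda|\le2R\sqrt\tau$.
\end{lemma}
\begin{proof}
Let $\lambda$ be nonreal, and normalize so that $|u|=1$ and $|v|^2=\tau$. The first equation of \eqref{eq:eig} gives $|\lambda|\le2R\sqrt\tau$. Split $v=v_E+v_\perp$. The second equation gives
\[v_\perp=(C_\perp-\lambda/\tau)^{-1}B_\perp^\top u=C_\perp^{-1}B_\perp^\top u+O(\tau^{-1/2}).\]
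So $v_\perp=O(1)$ and $|Bv_E|\ge\delta\sqrt\tau/2$. Since $\lambda u=Bv_E+O(1)$, we get $|\lambda|\ge c\sqrt\tau$, and $u$ is within $O(\tau^{-1/2})$ of the complex span of $BE$. The third equation and (T2) now give
\[2\Re\lambda=u^*Su+v_E^*Cv_E+O(\tau^{-1/2})\ge a_1-a_1/4-O(\tau^{-1/2})\ge a_1/2.\]

If $H\notin\mc S_\tau$, the pair from Lemma~\ref{lem:offend} must therefore have real $\lambda$, with $-R-a_1/4\le\lambda\le0$. Again $v_\perp=O(1)$, so $Bv_E=(\lambda-A)u-Bv_\perp=O(1)$. This contradicts $|Bv_E|\ge\delta\sqrt\tau/2$.
\end{proof}

Part (a) of the theorem follows from Lemmas~\ref{lem:conc}, \ref{lem:typ} and~\ref{lem:stab}. For (b), put $t=s/n$. Adding $tP_2$ maps $\mc P_{-t}\cap\mc T$ into $\mc P_0$. So \eqref{eq:gain} gives $\N(\mc P_{-t}\cap\mc T)\le e^{-\kappa s/2}Z$, and Lemma~\ref{lem:conc} bounds the rest.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
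\subsection{Spurious points are numerous}
Put $s=a_1/(4\tau)$. By Lemma~\ref{lem:stab}, $(\mc P_0\cap\mc T)+sP_2\subset\mc S_\tau$. By \eqref{eq:gain},
\[\N(\mc S_\tau)\ge(1-e^{-cn})e^{cn/\tau}Z.\]
This proves \eqref{eq:upper}. Together with Lemma~\ref{lem:conc} and (T1), it shows that all but a fraction $e^{-cn}$ of the stable points have $\lmin(A)<0$. A spurious point is proper, so almost surely it has $\lmin(C)<0$. This proves the last claim of the theorem.

\subsection{Flat directions have nearly equal frequencies}
For small $t>0$ let $\mc E_t=\mc T\cap(\mc P_{2t}\setminus\mc P_t)$. On this set the eigenvalues $c_1\le c_2\le\cdots$ of $C$ satisfy $-2t<c_1\le-t$. Call $c_j$ \emph{low} if $c_j\le t$ and \emph{high} otherwise. In an eigenbasis write $C=\diag(C_l,C_h)$ and $B=[B_l\ B_h]$. Let $k$ be the number of low eigenvalues, and define
\[Y_1=k+t\tr C_h^{-1},\qquad Y_2=\|B_l^\top B_l-\beta^2\|,\qquad Y_3=\|C_h^{-1/2}B_h^\top B_l\|^2.\]

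\begin{lemma}\label{lem:moves}
For $0<t\le c$ and $\omega\ge1$, the bounds
\[Y_1\le\omega,\qquad Y_2\le K\sqrt{\omega/n},\qquad Y_3\le K\omega/(nt)\]
hold on $\mc E_t$ outside a set of weight at most $Ke^{Knt-\omega/2}Z$. The constants do not depend on $t$ or $\omega$.
\end{lemma}
\begin{proof}
Suppose an injective map sends $\mc E\subset\mc E_t$ into $\mc P_{Kt}$. Its \emph{gain} is its Jacobian times the factors by which it multiplies $|\det H|$ and the density. If the gain is at least $e^{-Knt}G$, then a change of variables and \eqref{eq:loss} give
\begin{equation}\label{eq:compare}
\N(\mc E)\le2e^{Knt}Z/G.
\end{equation}

\emph{Bound on $Y_1$.} Lower $c_1$ by $3t$, keeping all eigenvectors of $C$. This is injective where $C$ has simple spectrum. In spectral coordinates, Lebesgue measure carries the factor $\prod_{i<j}|c_i-c_j|$. So the Jacobian is
\[\prod_{j\ge2}\Big(1+\frac{3t}{c_j-c_1}\Big)\ge2^{k-1}\prod_{j\text{ high}}\Big(1+\frac t{c_j}\Big)\ge2^{Y_1-1}.\]
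The map adds to $H$ a positive semidefinite matrix of rank one and norm $3t$. By Lemma~\ref{lem:reg}(c) and \eqref{eq:density}, the image lies in $\mc P_{5t}$, and the other two factors are at least $e^{-Knt}$. Apply \eqref{eq:compare} to the set $\{Y_1>\omega\}$.

Assume from now on that $Y_1\le\omega$. Choose, measurably in $C$, a $1/4$-net of the unit sphere of the low eigenspace with at most $9^\omega$ points. We treat one net point $p=p(C)$ at a time. Note that $|Cp|\le2t$, so $|Bp|\ge\delta/2$ by regularity.

\emph{A common step.} The next two maps replace $B$ by $BT$ and then add $K_0tI$ to $H$. The matrix $T$ will satisfy
\begin{equation}\label{eq:T}
\|T\|,\|T^{-1}\|\le K,\qquad\det T\ge\tfrac12,\qquad\|T^{-\top}CT^{-1}-C\|\le Kt.
\end{equation}
The image of $H$ is congruent, through $\diag(I,T^{-1})$, to
\[H'=\bmat{A+K_0t&B\\B^\top&T^{-\top}(K_0t-C)T^{-1}}.\]
For a large constant $K_0$ we have $H\preceq H'\preceq H+Kt$. By Lemma~\ref{lem:reg}(c), the image lies in $\mc P_{Kt}$, and $|\det H|$ is multiplied by at least $e^{-Knt}/4$. The shift multiplies the density by at least $e^{-Knt}$. It remains to compute the Jacobian and the density factor of $B\mapsto BT$ for fixed $C$.

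\emph{Bound on $Y_2$.} The bound is trivial if $\omega>n_1/16$. Otherwise let $|\theta|=\sqrt{4\omega/n_1}\le1/2$ and $T=I+\theta pp^\top$, which satisfies \eqref{eq:T}. Write $|Bp|^2=\beta^2(1+\chi)$. Consider the set on which $|\chi|\ge4|\theta|$ and $\chi\theta<0$. There the Jacobian times the density factor is
\[\exp\Big(n_1\big[\log(1+\theta)-(\theta+\theta^2/2)(1+\chi)\big]\Big)\ge e^{n_1\theta^2}=e^{4\omega}.\]
Apply \eqref{eq:compare}, and sum over both signs of $\theta$ and over the net. Outside weight $Ke^{Knt-\omega}Z$, every net point has $|\chi|<4|\theta|$. This gives $Y_2\le8\beta^2|\theta|$.

\emph{Bound on $Y_3$.} For high $j$, let $e_j$ be the eigenvector and put $b_j=Be_j$ and $\theta_j=t/(2c_j)\le1/2$. With $b=Bp$, replace each $b_j$ by
\[b_j-\theta_j\frac{b^\top b_j}{|b|^2}\,b.\]
This is $B\mapsto BT$ with $T=I-pw^\top$ and $w=\sum_j\theta_j(b^\top b_j)e_j/|b|^2$. Here $w\perp p$ and $|w|\le R/\delta$. So $T^{-1}=I+pw^\top$, and \eqref{eq:T} holds.

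The map fixes $B_l$, and hence $b$. It is linear and invertible in $B_h$, with Jacobian $\prod_j(1-\theta_j)\ge e^{-\omega}$. It decreases $\|B\|_F^2$ by at least
\[\sum_j\theta_j\frac{(b^\top b_j)^2}{|b|^2}\ge\frac t{2R^2}\,|C_h^{-1/2}B_h^\top Bp|^2.\]
Where the last squared norm exceeds $K\omega/(nt)$, the density is thus multiplied by at least $e^{5\omega}$. Apply \eqref{eq:compare} and sum over the net. Since $Y_3$ is at most twice the maximum of this squared norm over the net, the proof is complete.
\end{proof}

\subsection{Equal frequencies force instability}
The logarithm in the next lemma is of the kind found by \citet{kahan} for nearly Hermitian matrices. The iteration in its proof is an idea of \citet{domar}.

\begin{lemma}\label{lem:unstable}
There are $\tau_0,c>0$ with the following property. Let $\tau\ge\tau_0$, $t\le3R/\sqrt\tau$ and $H\in\mc E_t$. Put
\[\vep=\frac{Y_2}{t\sqrt\tau}+\frac{1+Y_3}{\tau t}.\]
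If $\vep\log(2+k)\le c$, then $H\notin\mc S_\tau$.
\end{lemma}
\begin{proof}
Suppose $H\in\mc S_\tau$. For $z$ in the open unit disc, put $\zeta=|c_1|+tz$. Let $s_\pm$ be the roots of $s/\tau+\beta^2/s=\zeta$. Since $\Re\zeta>0$, both roots have positive real part. Their sum is $O(\sqrt\tau)$ and their product is $\tau\beta^2$, so $c\sqrt\tau\le|s_\pm|\le K\sqrt\tau$. For $s=s_\pm$, both $J_\tau+s$ and $A+s$ are invertible. Hence so is the rescaled Schur complement
\[M=s/\tau+C+B^\top(A+s)^{-1}B=s/\tau+C+B^\top B/s+O(1/\tau).\]

Since $\tau t$ is large, the Hermitian part of the high block $M_{hh}$ is at least $C_h/2$. Thus $\|C_h^{1/2}M_{hh}^{-1}C_h^{1/2}\|\le2$. Also $M_{lh}=M_{hl}^\top$ and
\[\|C_h^{-1/2}M_{hl}\|^2\le K\Big(\frac{Y_3}\tau+\frac1{\tau^2t}\Big).\]
It follows that the $k\times k$ matrices $F_\pm=t^{-1}(M_{ll}-M_{lh}M_{hh}^{-1}M_{hl})$, taken at $s=s_\pm$, are invertible and satisfy
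\[\|F_\pm-(z+X)\|\le\vep_1:=K\vep,\qquad X=(C_l+|c_1|)/t.\]
The matrix $X$ is real, symmetric and singular, with $\|X\|\le3$. In particular $\|F_\pm\|\le5$.

Define $\varphi(z)=\max_\pm\log\|F_\pm^{-1}\|$ and $\psi(z)=\log|\det F_+\det F_-|$. Both are continuous, and the roots are locally analytic except at one point at most. So $\varphi$ is subharmonic and $\psi$ is harmonic on the disc. With $\ell=\log(1/\vep_1)$,
\begin{equation}\label{eq:phi}
\varphi(0)\ge\ell,\qquad\varphi(z)\le\log\frac2{|\Im z|}\le\ell\quad\text{if }|\Im z|\ge2\vep_1.
\end{equation}
The harmonic function $2k\log5-\psi$ is nonnegative, and it is at most $2k\log20$ at $z=i/2$. By Harnack's inequality, $\psi\ge-Kk$ on $|z|\le3/4$. Hence $\varphi\le Kk$ there.

Let $\Phi(r)=\max_{|z|\le r}(\varphi-\ell)_+$. At most half of any circle of radius $4\vep_1$ lies in the strip $|\Im z|<2\vep_1$. So the mean value inequality gives $\Phi(r-4\vep_1)\le\Phi(r)/2$. Therefore
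\[\Phi(1/2)\le Kk\,2^{-\lfloor1/(16\vep_1)\rfloor}\le1\]
when $\vep\log(2+k)$ is small.

Finally, average over $|z|=1/2$. The strip contains at most the fraction $4\vep_1$ of this circle, and the positive function $\log(2/|\Im z|)$ has mean $\log8$ on it. By \eqref{eq:phi},
\[\ell\le\varphi(0)\le\log8+4\vep_1(\ell+1).\]
This is false for small $\vep_1$.
\end{proof}

\subsection{Summing over scales}
Put $\vartheta=\sqrt{n/\tau}$ and $y=t\sqrt{n\tau}$, so that $nt=y\vartheta$ and $\tau t=y/\vartheta$. Fix a small constant $c_0$ and then a large constant $K_1$. Let $y_1\ge K_1$ satisfy
\begin{equation}\label{eq:y1}
y_1/\log^2y_1\ge K_1(1+\vartheta).
\end{equation}
For $y\ge y_1$ choose $\omega=c_0y^2/\log^2y$. Under the bounds of Lemma~\ref{lem:moves},
\[\vep\log(2+k)\le K\Big(\frac{\sqrt\omega}y+\frac\omega{y^2}+\frac\vartheta y\Big)\log y\le K\Big(\sqrt{c_0}+\frac1{K_1}\Big).\]
So Lemma~\ref{lem:unstable} applies. Since $Knt\le\omega/4$ and $y\le\omega/4$, Lemma~\ref{lem:moves} gives
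\[\N(\mc S_\tau\cap\mc E_t)\le Ke^{-y}Z.\]
For $t>3R/\sqrt\tau$ this set is empty by Lemma~\ref{lem:sandwich}. Sum over $y=2^jy_1$, $j\ge0$. Bound the remaining stable matrices in $\mc T$ by \eqref{eq:loss}, and those outside $\mc T$ by Lemma~\ref{lem:conc}. The result is
\[\N(\mc S_\tau)\le\big(e^{Ky_1\vartheta}+Ke^{-y_1}+e^{-cn}\big)Z.\]
If $\tau\le n$, take $y_1=K\vartheta\log^2(2+\vartheta)$. If $\tau\ge n$, take $y_1=K+\log(\tau/n)$. Both choices satisfy \eqref{eq:y1} for large $K$. By Theorem~\ref{thm:stable}, $\N(\mc S_\tau\cap\mc P_0)\ge(1-e^{-cn})Z$, and \eqref{eq:lower} follows. The two equivalences follow from \eqref{eq:upper} and \eqref{eq:lower}.\qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
\subsection{Proof of part (a)}
Fix $H_0$ with $\|H_0\|\le L$. Take $R,\delta$ from Lemma~\ref{lem:likely} for a large exponent $b'$, and put $t=3R/\sqrt\tau\le3R/n$. By Lemma~\ref{lem:sandwich}, a regular misclassified matrix lies in $\mc P_t\setminus\mc P_{-t}$. By Lemma~\ref{lem:shift}, the misclassified matrices have weight at most
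\[(e^{2Knt}-1)\N(\mc P_{-t})+2e^{-b'n}\le Knt\,\N(\mc P_0)+2e^{-b'n}.\]
Insert this in \eqref{eq:kr} and use $p\le K^n$.\qed

\subsection{Proof of part (b)}
Let $f_0=\frac12x^\top H_0x$, where for a large constant $L$
\[A_0=LI,\qquad B_0=L(e_1e_1^\top+2e_2e_2^\top),\qquad C_0=\diag(-1,-1,L,\dots,L).\]
The matrix $H_0$ is proper. Its singular values lie in $[L/2,3L]$, and all but four equal $L$. We use the representation $H=H_0+\tilde W+\tilde m_1P_1-\tilde m_2P_2$, and give an event the weight $\E[|\det H|\mathbf 1]$.

Let the index $a$ denote the maximizer's first two coordinates and $b$ the others. Put
\[X=C_{aa}-C_{ab}C_{bb}^{-1}C_{ba}.\]
Let $H^\flat$ be $H$ with $C_{aa}$ changed so that $X=0$.

\paragraph{Weights.} We have $|\det H|\le KL^n(1+\|H-H_0\|)^n$. So there is $R\ge2$, independent of $L$, such that the event $\max(\|H-H_0\|,|\tilde m_2|)>R$ has weight at most $L^ne^{-n/\sigma_{22}}$. Off this event, and for $L$ much larger than $R$, the matrix $H$ is proper and $|\det H|=L^ne^{O(nR/L)}$. It belongs to $\mc P_0$ exactly when $X\succ0$.

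Fix a small $\vep$. Consider the event that $\tilde m_2\in[\frac12,\frac12+\vep]$, that the $aa$ block of $-\tilde W_{22}$ is within $\vep$ of $\frac12+2\vep$, and that $\|H-H_0\|\le R$. For large $L$ it forces $X\succ0$. Its probability is at least $\exp(-n(\frac1{4\sigma_{22}}+O(\vep)))$. Hence
\[\N(\mc P_0)\ge L^n\exp\big(-n(\tfrac1{4\sigma_{22}}+O(\vep))\big).\]
With \eqref{eq:kr}, this gives the lower bound on $\E N_{\rm DSE}$. On the other hand, $\Pr(\tilde m_2>\frac34)\le\exp(-\frac{9n}{32\sigma_{22}})$, and $\frac9{32}>\frac14$. So at least half of $\N(\mc P_0)$ comes from the event
\[\|H^\flat-H_0\|\le3R,\qquad-R\le\tilde m_2\le\tfrac34.\]

On this event, condition on everything except the three entries of the $aa$ block of $\tilde W_{22}$. Then $X$ has density proportional to $\exp(-n\|X-X_0\|_F^2/(4\sigma_{22}))$, where $-K\preceq X_0\preceq-\frac14$. Also $\det H=\det H^\flat\cdot\det(I_2+O(\|X\|))$. Let $w_0$ be the conditional density times $|\det H|$ at $X=0$. The set $\{X\succ0\}$ has conditional weight at most
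\[Kw_0\int_{X\succ0}(1+\|X\|)^2e^{-cn\tr X}\,dX\le Kn^{-3}w_0.\]
The box
\[nX_{11},\,nX_{22}\in[1,2],\qquad nX_{12}\in[3,4]\]
has conditional weight at least $cn^{-3}w_0$. On the box, $H$ is proper and $X$ is indefinite. It remains to show that these matrices are stable for $\tau_1\le\tau\le cn^2$.

\paragraph{Stability.} Suppose not, and take the pair from Lemma~\ref{lem:offend}. Write
\[v=Qw+(0,r),\qquad Q=\bmat{I_2\\-C_{bb}^{-1}C_{ba}}.\]
Then
\begin{equation}\label{eq:last}
0\ge(1+|u|^2)\Re\lambda=u^*Au+w^*Xw+r^*C_{bb}r.
\end{equation}
Since $A,C_{bb}\succeq1$ and $\|X\|\le6/n$, both $|r|^2$ and $|\Re\lambda|$ are at most $6\tau/n$. So $|w|$ and $|Bv|$ are of order $\sqrt\tau$. From $(\lambda-A)u=Bv$, the modulus $|\lambda|$ is at least a constant times $\sqrt\tau$. For $\tau\le cn^2$ it follows that $\lambda$ is not real. Thus $|u|=1$, $|\lambda|\le3L\sqrt\tau$ and $u=Bv/\lambda+O(\tau^{-1/2})$.

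Multiply the second equation of \eqref{eq:eig} by $\lambda Q^\top$ and use $Q^\top Cv=Xw$. For large $\tau_1$ and small $c$ this gives
\[\big|(Q^\top B^\top BQ+\lambda^2Q^\top Q/\tau)w\big|\le K\Big(\frac{\sqrt\tau}n+\frac1{\sqrt n}+\frac1{\sqrt\tau}\Big)|w|\le|w|.\]
With constants independent of $L$, we have $Q^\top B^\top BQ=L^2\diag(1,4)+O(L)$ and $Q^\top Q=I+O(L^{-2})$. Hence
\[\big(\diag(1,4)+\lambda^2/(\tau L^2)\big)w=O(|w|/L).\]
One of the two diagonal entries on the left has modulus at least $3/2$. So one coordinate of $w$ is $O(|w|/L)$. For large $L$ this makes $w^*Xw>0$, contradicting \eqref{eq:last}.\qed

\end{document}
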